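# Exact Recovery of the Two-Community Stochastic Block Model by Fixed-Temperature Metropolis Sampling of a Penalized Modularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the single-vertex Metropolis algorithm, run at one fixed temperature from a uniformly random labeling, recovers a planted bisection exactly in $n^2$ steps, down to the information-theoretic threshold. The energy is the negative modularity plus an explicit penalty on the size of one label class. The temperature and the penalty are chosen from $n$ and the edge probabilities $q<p$, and every density with $q$ bounded away from 1 is covered. For logarithmic degrees and a small penalty slope, the algorithm has the same critical inverse temperature $\beta^*$ as an exact sample from the Ising model of Zhao, Ye and Huang. When $n(p-q)^2\ge 10^7p\log n$, it succeeds from every initial labeling.

**Keywords:** stochastic block model; exact recovery; Ising model; modularity; Metropolis sampling

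## 1. Introduction

The stochastic block model (SBM) with two equal communities, also called the planted bisection model, is a standard test for community detection algorithms. The threshold for exact recovery is known [1,2], and semidefinite programming attains it [3]. Much less is known about the Metropolis algorithm, which changes one label at a time. Jerrum and Sorkin [4] proved that it succeeds at a fixed temperature when the edge probabilities satisfy $p-q\ge n^{-1/6+\epsilon}$. That condition is polynomially far from the threshold and excludes sparse graphs.

Zhao, Ye and Huang [5], building on [6], found the temperature that a sampler needs in the sparse case. One sample from their Ising model recovers the communities if the inverse temperature exceeds an explicit $\beta^*$, and it fails below $\beta^*$. They generated samples with $O(n^2)$ Metropolis steps from a random start and observed this transition numerically. They left open the number of steps required, as well as the analysis of modularity.

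The difficulty is that $\beta^*$ corresponds to a very low temperature. The random part of the field at a vertex has order $\sqrt{\log n}$, while the initial correlation with the truth has order $n^{-1/2}$. The chain has to amplify this correlation in a landscape that resembles a cold spin glass.

We show that a penalty on the size of one label class overcomes this difficulty. Under the penalty, that class first evaporates to a set of size $O(n/\log n)$. Such a dilute set cannot freeze, and it then condenses on one community. For the Metropolis chain on the penalized modularity, we prove three results.

- From a uniformly random start, $n^2$ steps give exact recovery down to the information-theoretic threshold, provided $q$ is bounded away from 1.
- For logarithmic degrees and a small penalty slope, the chain has its phase transition at $\beta^*$.
- A large constant factor above the threshold, the chain succeeds from every start.

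Our energy differs from the one in Algorithm 1 of [5]: it is degree-corrected and contains the penalty. We do not settle the behavior of that unmodified algorithm, and we treat only two communities.

Section 2 discusses earlier work, and Section 3 defines the model and the energy. Section 4 gives the algorithm and the theorems. Section 5 concludes, and Section 6 contains the proofs.

Throughout, $V=[n]$ with $n$ even, and $L=\log n$. The graph has adjacency matrix $A$ and degrees $d_v$. We write $\operatorname{vol}(S)=\sum_{v\in S}d_v$ and $D=\operatorname{vol}(V)$, and $\operatorname{cut}(S)$ is the number of edges between $S$ and $S^c$. The indicator vector of $S$ is $1_S$, and $S+v=S\cup\{v\}$. For matrices, $\|\cdot\|$ is the spectral norm. An event holds with high probability (w.h.p.) if its probability tends to 1.

## 2. Related Works

The energy of Jerrum and Sorkin [4] is the cut size plus a penalty on the imbalance. Carson and Impagliazzo [7] showed that generic hill-climbing succeeds for $p-q$ of order $n^{-1/4}$, and that a specially designed version succeeds at order $n^{-1/2}$, both up to logarithmic factors. The analysis of the Louvain heuristic in [8] also needs a polynomially large signal-to-noise ratio.

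Other results assume an informative start. These include the mixing bounds of Zhuo and Gao [9] for the SBM, and those of Paliy and Sohn [10] for the spiked Wigner model. Without such a start, Liu et al. [11] obtained weak recovery for restricted Gaussian dynamics. Gheissari, Grant and Yu [12] analyzed Langevin dynamics for spherical spiked matrices. We know of no published proof that a fixed-temperature single-vertex chain reaches the exact recovery threshold from an uninformative start.

There are known obstacles at low temperature. Random graphs have bisections in which almost every vertex is strongly stable [13,14], and Sellke [15] used such states to prove slow mixing for the Sherrington–Kirkpatrick model. Bhamidi et al. [16] proved an overlap gap property for modularity in the SBM and deduced lower bounds for Markov chains.

Two of our ideas have precedents. The evaporation stage resembles the peeling phase in the planted clique dynamics of Gheissari, Jagannath and Xu [17]. The use of the Dirichlet form to prove recovery without proving mixing follows the spirit of [11]. Our tool for this is the classical ground-state (Barta) inequality, applied with a test function adapted to the problem.

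## 3. Stochastic Block Model and Penalized Modularity

**Definition 1** (SBM with two communities). Let $0\le q<p\le1$, and let $x\in\{\pm1\}^n$ satisfy $\sum_vx_v=0$. Each pair $\{u,v\}$ is an edge independently, with probability $p$ if $x_u=x_v$ and probability $q$ otherwise. The communities are $V_\pm=\{v:x_v=\pm1\}$.

We identify a labeling with the set $S$ of vertices that carry the first label. Its error is
$$\operatorname{err}(S)=\min\{|S\triangle V_+|,\ |S\triangle V_-|\}.$$
Exact recovery means that $\operatorname{err}(S)=0$ w.h.p.

The numbers $p,q$ and the inverse temperature $\beta>0$ may depend on $n$. Put
$$\mu=\frac{\beta n(p-q)}{L},\qquad \kappa=\frac{\beta^2np}{L}.$$
The penalty has a slope $\gamma$, which is a constant. Our standing condition is
$$\beta=O(1),\qquad \kappa=O(1),\qquad \mu=\Theta(1),\qquad 0<\gamma\le\mu/25.\tag{A}$$
If $p=aL/n$ and $q=bL/n$ with constants $a>b$, then (A) holds for every constant $\beta$ and all small $\gamma$.

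Let $\Lambda_p(s)=\log(1+p(e^s-1))$, and define
$$K_0(\lambda)=\frac n{2L}\big[\Lambda_p(2\beta\lambda)+\Lambda_q(2\beta\lambda)-2\beta\lambda(p+q)\big].$$
With $z=40/\mu$ and $\ell=\log(L/z)$, define for $y\ge0$
$$T_0(y)=\min_{0<\lambda\le1}\frac{\ell+yK_0(\lambda)}{\lambda},\qquad T(y)=T_0(y)+\gamma y.\tag{1}$$

**Definition 2** (Penalized modularity model). Given the graph, let
$$\pi(S)\propto\exp\Big(-\beta H(S)-\sum_{s=0}^{|S|-1}T(sL/n)\Big),\qquad H(S)=\operatorname{cut}(S)-\frac{\operatorname{vol}(S)\operatorname{vol}(S^c)}{D}.$$

The energy $H(S)$ is $-D/2$ times the modularity of $\{S,S^c\}$. The penalty depends on $S$ only through $|S|$.

The number $T(y)$ is the price for joining a set of size $yn/L$. The term $T_0$ comes from a Chernoff bound: at this price, a set unrelated to the graph attracts only $O(n/L)$ vertices in $n$ steps. The term $\gamma y$ adds a margin. At $S=V_+$, the whole penalty is a fraction $\gamma/\mu+o(1)$ of $\beta|H(S)|$.

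Finally, define
$$g(s)=1+\frac n{2L}\big[\Lambda_p(-s)+\Lambda_q(s)\big],\qquad \tilde g=\min_{0\le s\le\beta}g(s).$$
For logarithmic degrees, these converge to the functions with the same names in [5].

## 4. Community Detection Based on Metropolis Sampling

The following lemma gives the effect of one flip. Let $J_{uv}=2\beta(A_{uv}-d_ud_v/D)$ for $u\ne v$, and let $J_{vv}=0$.

**Lemma 1.** *The ratio $w_v(S)=\pi(S\cup\{v\})/\pi(S\setminus\{v\})$ satisfies*
$$\log w_v(S)=(J1_S)_v-\frac{\beta d_v^2}{D}-T\Big(\frac Ln|S\setminus\{v\}|\Big).$$

**Algorithm 1** (Metropolis sampling). The inputs are the graph, $p,q,\beta,\gamma$, an initial set $S_0$ and a number of steps $N$.

1. For $t=0,\dots,N-1$, obtain $S_{t+1}$ from $S_t$ as follows.
   - Choose $v\in V$ uniformly at random.
   - If $v\notin S_t$, add it with probability $\min\{1,w_v(S_t)\}$.
   - If $v\in S_t$, remove it with probability $\min\{1,1/w_v(S_t)\}$.
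2. Output $S_N$.

This chain is time-homogeneous and reversible with respect to $\pi$. Probabilities below refer to both the graph and the chain.

**Theorem 1.** *Assume (A), and let $S_0$ be a uniformly random subset of $V$, independent of the graph. For every fixed $\epsilon>0$ and every $N$ with $n^2\le N\le e^{\sqrt n}$, w.h.p.*
$$\operatorname{err}(S_N)\le n^{\tilde g+\gamma/2+\epsilon}.$$
*In particular, recovery is exact if $\limsup\tilde g<-\gamma/2$.*

The slope $\gamma$ may be arbitrarily small. Up to this term, the exponent is sharp.

**Theorem 2.** *Assume (A), and suppose that $\tilde g\ge2\epsilon$ for a fixed $\epsilon>0$. For every $S_0$ and every $N\ge n$, w.h.p. $\operatorname{err}(S_N)\ge n^{\tilde g-\epsilon}$.*

**Corollary 1.** *Let $p=aL/n$ and $q=bL/n$, where $a>b>0$ are constants with $\sqrt a-\sqrt b>\sqrt2$. Let*
$$\beta^*=\log\frac{a+b-2-\sqrt{(a+b-2)^2-4ab}}{2b}.$$
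*Run Algorithm 1 for $n^2$ steps from a uniformly random start, with a constant $\beta$.*

1. *If $\beta>\beta^*$ and $\gamma$ is a sufficiently small constant, then $\operatorname{err}(S_N)=0$ w.h.p.*
2. *If $\beta<\beta^*$, then $\operatorname{err}(S_N)>0$ w.h.p. for every $\gamma$ allowed by (A).*

For general densities, put $I=-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)$. To first order, the information-theoretic threshold is $nI=2\log n$ [1,2].

**Corollary 2.** *Suppose that $q$ is bounded away from 1 and that $\liminf nI/(2\log n)>1$. There are $\beta$ and $\gamma$, not depending on $x$ or on the graph, for which Algorithm 1 achieves exact recovery in $n^2$ steps from a uniformly random start.*

For a stronger signal, the start is irrelevant.

**Theorem 3.** *Assume (A) and $\gamma\ge10^5\kappa$. Then the conclusion of Theorem 1 holds for every $S_0$, even one chosen with knowledge of the graph and of $x$. In particular, if $n(p-q)^2\ge10^7p\log n$, then the choices $\beta=4L/(n(p-q))$ and $\gamma=4/25$ give exact recovery in $n^2$ steps from every start.*

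The proof of Theorem 1 follows the chain through four stages.

1. **Evaporation.** Almost every update leaves its vertex outside $S$. Thus $S$ consists mostly of vertices that have never been updated. This set is independent of the graph, so the chain reaches size $O(n/L)$ without being trapped.
2. **Nucleation.** For all sets of size $O(n/L)$, the drift is close to a two-dimensional vector field whose symmetric fixed point is a saddle. This approximation is far too coarse to follow a correlation of order $n^{-1/2}$. We bound a Dirichlet eigenvalue instead (Lemma 8), which forces the chain to leave the saddle.
3. **Growth.** Once $S$ favors one community, it grows inside that community to linear size.
4. **Correction.** The number of errors contracts until it reaches the level given by $\tilde g$.

## 5. Conclusions

With a penalty that depends only on the size of a label class, the Metropolis algorithm attains the exact recovery threshold for planted bisection without cooling and without an informative start. For logarithmic degrees and a small slope, its critical temperature is that of the exact Ising sample in [5].

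Only the nucleation stage uses more than $O(n\log^2n)$ steps, and we do not know whether $O(n\log n)$ steps suffice. The cases of three or more communities and of the unpenalized energy also remain open.

## 6. Proof of Main Theorems

We assume (A) and take $n$ large. Positive constants $c,C$ may depend on the constants in (A) and on other fixed parameters. Estimates on the graph hold w.h.p., simultaneously for all sets $S$ in the stated range and with uniform error terms. Every statement remains true when $V_+$ and $V_-$ are exchanged.

### 6.1. Preliminary Estimates

**Proof of Lemma 1.** Let $v\notin S$. Adding $v$ changes the cut by $d_v-2(A1_S)_v$. It changes $\operatorname{vol}(S)\operatorname{vol}(S^c)$ by $d_v(D-2\operatorname{vol}(S)-d_v)$. Substituting these in Definition 2 gives the formula. $\square$

For a set $S$, write
$$y_\pm=\frac Ln|S\cap V_\pm|,\qquad Y=y_++y_-,\qquad \Delta=y_+-y_-.$$
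Let $B_{uv}=2\beta(A_{uv}-\frac{p+q}2)$ for $u\neq v$, let $B_{vv}=0$, and put $\xi_v(S)=(B1_S)_v$. Define
$$K_1(\lambda)=\frac n{2L}\big[\Lambda_p(2\beta\lambda)-\Lambda_q(2\beta\lambda)\big],\qquad \nu=K_1(1).$$
For $u\ne v$, we have $\log\mathbb Ee^{\lambda B_{uv}}=\frac Ln(K_0(\lambda)+x_ux_vK_1(\lambda))$. Hence, for fixed $S$ and bounded $\lambda\ge0$,
$$\log\mathbb Ee^{\lambda\xi_v(S)}=YK_0(\lambda)+x_v\Delta K_1(\lambda)+O(L/n).\tag{2}$$

Condition (A) gives $np\ge cL$ and $\beta p=O(\sqrt{L/n})$. We also have $0\le\Lambda_p''(s)\le pe^{|s|}$ and $K_0(0)=K_0'(0)=0$. For bounded $\lambda\ge0$, it follows that
$$0\le K_0''(\lambda)\le4\kappa e^{2\beta\lambda},\qquad (1-o(1))\mu\lambda\le K_1(\lambda)\le C\lambda.\tag{3}$$

Consequently, $T$ is increasing and $C$-Lipschitz, and
$$\ell\le T_0(y)\le \ell/\lambda+C\lambda y\qquad(0<\lambda\le1).\tag{4}$$
In particular, $T_0(y)=o(y)$ for $y\ge(\log L)^{3/2}$. If a minimizer $\lambda$ in (1) is less than 1, differentiation gives
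$$\ell=y\big(\lambda K_0'(\lambda)-K_0(\lambda)\big)\le Cy\lambda^2.\tag{5}$$
Therefore, with $c_0=\gamma+K_0(1)$,
$$T(y)=\ell+c_0y\qquad\text{for }y\le c\log L.\tag{6}$$

Put $d=n(p+q)/2$. Call $v$ *regular* if $\beta|d_v-d|\le L^{3/4}$, and let $V_{\rm ir}$ be the set of the other vertices.

**Lemma 2.** *W.h.p. the following statements hold.*

1. *$\beta\|A-\mathbb EA\|\le C\sqrt L$, and $B=\frac{\mu L}nxx^{\mathsf T}+W$ with $\|W\|\le C\sqrt L$.*
2. *$|V_{\rm ir}|\le n/L^3$, $\max_vd_v\le Cd$ and $D=(1+o(1))nd$. Moreover,*
$$|J_{uv}-B_{uv}|\le \frac{CL}n\big(L^{-1/4}+1_{u\in V_{\rm ir}}+1_{v\in V_{\rm ir}}\big).\tag{7}$$
3. *For every $S$ and every regular $v$,*
$$\log w_v(S)=\xi_v(S)-T(Y)+O\big(L^{-1/4}(1+Y)\big).\tag{8}$$

**Proof.** Suppose that edges are independent, have probabilities at most $p$, and $np\ge c\log n$. Then $\|A-\mathbb EA\|\le C\sqrt{np}$ w.h.p. by [18, Theorem 5.2]. This proves the first statement, with $W=2\beta(A-\mathbb EA)-\beta(p-q)\mathrm{Id}$.

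Bernstein's inequality gives
$$\mathbb P(\beta|d_v-\mathbb Ed_v|>s)\le2e^{-cs^2/(L+s)}.$$
A union bound gives $\max_v\beta|d_v-d|\le CL$, and Markov's inequality bounds $|V_{\rm ir}|$. Chebyshev's inequality gives $\beta|D/n-d|\le1$. Since $\beta d\ge\mu L/2$, we obtain the bounds on $d_v$ and $D$, and also
$$|J_{uv}-B_{uv}|\le\frac{C\beta}n\big(|d_u-d|+|d_v-d|+|D/n-d|\big).$$
This proves (7). Equation (8) follows from Lemma 1, since $\beta d_v^2/D=O(\beta p)$. $\square$

**Lemma 3.** *Let $Z=\sum_v\varphi_v$, where $\varphi_v\in[0,1]$ depends only on row $v$ of $A$. Put $m=\mathbb EZ$. For $s\ge m$ and $h>0$,*
$$\mathbb P(Z\ge s)\le(em/s)^{s/2},\qquad \mathbb P\big(|Z-m|>C(\sqrt{mh}+h)\big)\le2e^{-h}.\tag{9}$$
*If one such sum $Z_S$ is specified for each $S$, then w.h.p., for all $S$,*
$$|Z_S-\mathbb EZ_S|\le C\big(\sqrt{h_S\,\mathbb EZ_S}+h_S\big),\qquad h_S=2(1+Y)\frac nL\log L.\tag{10}$$

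**Proof.** We use Finner's inequality [19]. It states that $\mathbb E\prod_vG_v\le\prod_v(\mathbb EG_v^2)^{1/2}$ for nonnegative functions of independent variables, if each variable affects at most two functions. It gives
$$\mathbb Ee^{\lambda Z}\le\exp\big(m(e^{2\lambda}-1)/2\big)$$
for every real $\lambda$. The usual Chernoff calculation proves (9). Since $\log\binom n{|S|}+2L\le h_S$, a union bound proves (10). $\square$

**Lemma 4.** *Let $\xi$ be a bounded random variable, and let $K(\lambda)=\log\mathbb Ee^{\lambda\xi}$. Then*
$$\min_{[0,1]}K-\max_{[0,1]}\sqrt{K''}\le\log\mathbb E\min\{1,e^\xi\}\le\min_{[0,1]}K.$$

**Proof.** The upper bound follows from $\min\{1,e^\xi\}\le e^{\lambda\xi}$.

For the lower bound, let $\lambda$ minimize $K$ on $[0,1]$. Let $\mathbb E_\lambda$ denote expectation under the law tilted by $e^{\lambda\xi}$, and put $\varphi(s)=\min\{-\lambda s,(1-\lambda)s\}$. Then
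$$\mathbb E\min\{1,e^\xi\}=e^{K(\lambda)}\,\mathbb E_\lambda e^{\varphi(\xi)}.$$
The function $\varphi$ is 1-Lipschitz. Optimality of $\lambda$ gives $\varphi(K'(\lambda))=0$, including when $\lambda$ is an endpoint. Under the tilted law, $\xi$ has mean $K'(\lambda)$ and variance $K''(\lambda)$. Jensen's inequality completes the proof. $\square$

The *drift* of an adapted process $Z_t$ is $\mathcal DZ=n\,\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]$. Here $\mathcal F_t$ contains the graph and the history of the algorithm.

**Lemma 5.** *Suppose that $|Z_t|\le C_1L$ and $|Z_{t+1}-Z_t|\le C_1L/n$. Let $\tau$ be a stopping time, and let $c_1>0$ be a constant.*

1. *Suppose that $Z_0\le\theta-1$, and that $\mathcal DZ\le-c_1$ whenever $t<\tau$ and $\theta-1\le Z_t\le\theta$. Then w.h.p. $Z_t<\theta$ for all $t\le\min\{\tau,e^{\sqrt n}\}$.*
2. *If $\mathcal DZ\le-c_1$ for all $t<\tau$, then w.h.p. $\tau\le nL^2$.*

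**Proof.** For the first part, put $s=c_1n/(C_1L)^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $e^{sZ_t}$ is a supermartingale while the drift condition applies. Each entry into the interval from below therefore leads to level $\theta$, before returning and by time $\tau$, with probability at most $e^{-s/2}$. Sum this over the possible entry times.

For the second part, optional stopping gives $\mathbb E\tau\le2C_1nL/c_1$. Apply Markov's inequality. $\square$

We next describe dilute sets. Define the scaled insertion rates and their approximations by
$$U_\pm=\frac Ln\sum_{v\in V_\pm\setminus S}\min\{1,w_v\},\qquad \phi_\pm=\frac z2e^{\pm\nu\Delta-\gamma Y}.$$

**Lemma 6.** *Fix $k\ge1$, and call $v$ hot for $S$ if $\xi_v(S)>\log L/(10k)$. W.h.p., for all $S$ with $Y\le\sqrt{\log L}$, the following statements hold.*

1. *There are $o((1+Y)n/L)$ hot vertices.*
2. *For $\lambda\in\{1,k\}$,*
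$$\sum_{v\in V_\pm\text{ not hot}}e^{\lambda\xi_v}=\frac n2\Big(e^{YK_0(\lambda)\pm\Delta K_1(\lambda)}+O(L^{-1/5})\Big).$$
3. *$U_\pm=\phi_\pm+o(1+Y)$ and $\mathcal Dy_\pm=\phi_\pm-y_\pm+o(1+Y)$.*

**Proof.** By (2), every fixed positive exponential moment of $\xi_v$ is at most $L^{o(1)}$. For every fixed $j$, a vertex is therefore hot with probability at most $L^{-j}$.

Fix $\eta>0$, and apply the first bound in (9) with $s=\eta(1+Y)n/L$. The failure probability is at most $L^{-(j-2)s/2}$. This is at most $e^{-h_S}$ when $j$ is large. A union bound proves the first statement.

In the second statement, the summands are at most $L^{1/10}$. The higher moments show that truncation changes each mean by $O(1/L)$. Now apply (2) and (10).

For the third statement, take $k=2$. If $v$ is regular and not hot, (6) and (8) give
$$w_v=(1+O(L^{-1/5}))\frac zLe^{\xi_v-c_0Y}\le L^{-9/10}.$$
Apply the second statement, and discard the vertices of $S\cup V_{\rm ir}$. Since $\phi_\pm\le L^{o(1)}$, we get
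$$\sum_{\substack{v\in V_\pm\setminus S\\ \text{regular, not hot}}}w_v=\frac nL(\phi_\pm+o(1)).\tag{11}$$
A regular vertex of $S$ that is not hot is removed whenever it is chosen. Hot and irregular vertices contribute $o(1+Y)$ to the scaled rates. $\square$

### 6.2. Evaporation

**Lemma 7.** *There is a constant $M$ such that, from a uniformly random start, the chain w.h.p. reaches $\{Y\le M\}$ within $n\log L$ steps.*

**Proof.** Let $M_1\ge2$ be a large constant, and put $t_1=\lceil n\log(L/(2M_1))\rceil$. Let $F_t$ consist of the vertices of $S_0$ that were not chosen in the first $t$ steps, and put $R_t=S_t\setminus F_t$. The sets $F_t$ are independent of the graph. By the bounded differences inequality, w.h.p.
$$Y(F_t)=\frac L2(1-1/n)^t+o(1),\qquad \Delta(F_t)=o(1)\qquad\text{for all }t\le t_1.\tag{12}$$

Fix a set $F$ satisfying (12), and put $y=Y(F)\ge M_1-1$. Let $\lambda$ attain the minimum in $T_0(y)$. Then $\lambda y\ge M_1-1$, either because $\lambda=1$ or by (5). Define
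$$a_v=\min\big\{1,\exp\big(\lambda[\xi_v(F)-T_0(y)-\gamma y/2]\big)\big\}.$$
By (3), there is a constant $\delta\in(0,1]$, independent of $M_1$, such that
$$K_0((1+\delta)\lambda)-K_0(\lambda)\le\gamma\lambda/4.$$
Using (2) and $\lambda T_0(y)=\ell+yK_0(\lambda)$, we obtain
$$\mathbb Ea_v^{1+\delta}\le\exp\big(-(1+\delta)\ell-\gamma\lambda y/4+o(1)\big).$$
Define $\eta$ by $\eta^{1+\delta}=3e^{-\gamma(M_1-1)/4}$. By (9), except with probability $2e^{-\sqrt n}$,
$$\sum_va_v^{1+\delta}\le n(\eta z/L)^{1+\delta}.\tag{13}$$
Thus w.h.p. (13) holds for every $F_t$ with $t\le t_1$.

Now let $S=F\cup R$, where $R$ is any set disjoint from $F$ with $Y(R)\le2$. For regular $v$, (8) and the monotonicity of $T$ give
$$\log w_v(S)\le\xi_v(F)-T_0(y)-\gamma y/2+\xi_v(R).$$
Hence $\min\{1,w_v\}\le a_v\max\{1,e^{\xi_v(R)}\}$.

Apply Lemma 6 to $R$ with $k=1+1/\delta$. Hot and irregular vertices number $o(n/L)$. For the remaining vertices, use Hölder's inequality, (13) and Lemma 6(2). This gives
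$$\frac Ln\sum_v\min\{1,w_v(S)\}\le C\eta z+o(1),$$
where $C$ does not depend on $M_1$. Choose $M_1$ so that the right side is at most $1/2$.

A chosen vertex $v$ belongs to $R_{t+1}$ with probability at most $\min\{1,w_v\}$, whether or not it belonged to $S_t$. Thus
$$\mathcal DY(R_t)\le-Y(R_t)+1/2$$
as long as $Y(R_t)\le2$ and (12) and (13) hold. Since $R_0=\emptyset$, Lemma 5(1) gives $Y(R_{t_1})<2$ w.h.p. Therefore $Y(S_{t_1})\le M_1+3$. $\square$

### 6.3. Nucleation

Put $\zeta=\nu|\Delta|-\gamma Y$, so that $\max\{\phi_+,\phi_-\}=\frac z2e^\zeta$.

**Lemma 8.** *Fix a constant $M$, and let $\mathcal R=\{S:Y\le M,\ \zeta\ge-2\}$. From every state in $\mathcal R$, the chain w.h.p. leaves $\mathcal R$ within $n^2/4$ steps.*

**Proof.** *Step 1: a truncated drift.* Write $w_v=e^{h_v-\ell}$. Let $\chi:\mathbb R\to[0,1]$ be a translate of a fixed smooth function. We require that it equal 1 for $h\le\frac1{10}\log L$ and equal 0 for $h\ge\frac1{10}\log L+1$. For each $S$, define
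$$\Psi_v(h)=\begin{cases}e^{h-\ell}\chi(h),&v\notin S,\\-\chi(h),&v\in S,\end{cases}\qquad u(S)=\sum_vx_v\Psi_v(h_v).$$
Also put
$$f_v=1_{v\notin S}\,w_v\chi(h_v),\qquad \delta_j=u(S+j)-u(S).$$
Note that $f_v\le CL^{-9/10}$ and $f_v\le\min\{1,w_v\}$. We claim that, for $S\in\mathcal R$,
$$\Gamma:=\sum_{j\notin S}f_jx_j\delta_j\ge\frac n{\mu L},\qquad \sum_{j\notin S}\delta_j^2\le CnL^4.\tag{14}$$

Apply Lemma 6 with $k=2$, and let $Q$ be the set of hot or irregular vertices. Then $|Q|=o(n/L)$. By (11) and Lemma 6(2),
$$\sum_{v\in V_\pm}f_v=\frac nL(\phi_\pm+o(1)),\qquad \|f\|_2^2\le\frac{Cn}{L^2}+C|Q|L^{-9/5}\le \frac{Cn}{L^2}.\tag{15}$$
The first estimate remains true if $Q$ is omitted from the sum.

By Lemma 1 and (6), adding $j$ changes $h_v$ by $\tilde J_{jv}=J_{jv}-c_0L/n$ for $v\ne j$. It leaves $h_j$ unchanged, and we put $\tilde J_{jj}=0$. Thus
$$\delta_j=-x_j(f_j+\chi(h_j))+\sum_{v\ne j}x_v\Theta_{jv},\qquad \Theta_{jv}=\Psi_v(h_v+\tilde J_{jv})-\Psi_v(h_v).\tag{16}$$

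Put $\omega_v=1$ for $v\in Q$, and $\omega_v=f_v$ otherwise. Then $\|\omega\|_1\le Cn/L$ and $\|\omega\|_2^2=o(n/L)$. If $v\notin Q$, then $\chi=1$ within any fixed distance of $h_v$. So for every $v$, we have $|\Psi_v'|,|\Psi_v''|\le C\omega_v$ within any fixed distance of $h_v$.

The entries of $\tilde J$ are bounded, and Lemma 2 gives $\|\tilde J\|\le CL$. With $\psi_v=x_v\Psi_v'(h_v)$, Taylor's formula gives
$$\delta_j=(\tilde J\psi)_j+O\Big(1+\sum_v\tilde J_{jv}^2\Big)=(\tilde J\psi)_j+O(L^2).$$
This proves the second part of (14).

For the first part, replace $J_{jv}$ by $B_{jv}$ in $\Theta_{jv}$, and hold $h_v$ fixed. The resulting function of $A_{jv}\in\{0,1\}$ is affine. Therefore
$$\Theta_{jv}=\bar\Theta_{jv}+\vartheta_v(A_{jv}-\mathbb EA_{jv})+O(\omega_v|J_{jv}-B_{jv}|),\qquad|\vartheta_v|\le C\beta\omega_v.$$
Here $\bar\Theta_{jv}$ is the average of that function over a fresh copy of $A_{jv}$. This is an algebraic decomposition and uses no independence between $S$ and the graph.

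By (7), the last term contributes $o(n/L)$ to $\Gamma$. The middle term contributes at most
$$C\beta\|A-\mathbb EA\|\,\|\omega\|_2\|f\|_2=o(n/L)$$
in absolute value.

Both $|\mathbb EB_{jv}|$ and $\mathbb EB_{jv}^2$ are $O(L/n)$. Hence $\bar\Theta_{jv}=O(L/n)$ for $v\in Q$, and these vertices contribute $O(|Q|)=o(n/L)$. For $v\notin Q$, we have exactly
$$\bar\Theta_{jv}=f_v\big(e^{(\nu x_jx_v-\gamma)L/n}-1\big).$$
Finally, the first term in (16) contributes at least $-\|f\|_2^2-\|f\|_1$. With $\Phi=\phi_++\phi_-$, (15) now gives
$$\frac Ln\Gamma\ge\nu\Phi^2-\gamma(\phi_+-\phi_-)^2-\Phi-o(1)\ge\Phi\big((\nu-\gamma)\Phi-1\big)-o(1).$$
On $\mathcal R$, we have $\Phi\ge20e^{-2}/\mu>2/\mu$. Also, $\nu-\gamma\ge0.9\mu$ by (3). This proves (14).

*Step 2: the Dirichlet eigenvalue.* Let $P$ be the transition matrix, and let $\varphi$ be supported on $\mathcal R$. Reversibility gives
$$n\langle\varphi,(\mathrm{Id}-P)\varphi\rangle_\pi\ge\sum_S\sum_{j\notin S}\pi(S)f_j(S)\big(\varphi(S)-\varphi(S+j)\big)^2.$$
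For all real $r,r',s$,
$$(r-r')^2\ge(1-e^{-s})r^2+(1-e^s)r'^2.$$
Apply this with $s=\rho x_ju(S+j)$, where $\rho=c_2L/n$ and $c_2$ is a small constant. Since $\pi(S)w_j(S)=\pi(S+j)$, the double sum is at least $\sum_{S\in\mathcal R}\pi(S)\varphi(S)^2\mathcal V(S)$, where
$$\mathcal V(S)=\sum_{j\notin S}f_j\big(1-e^{-\rho x_j(u+\delta_j)}\big)+\sum_{j\in S}\chi(h_j)\big(1-e^{\rho x_ju}\big),\qquad u=u(S).$$

On $\mathcal R$, we have $|u|\le\|f\|_1+|S|\le Cn/L$. By (14), we also have $\delta_j=o(n/L)$. Choose $c_2$ so that $\rho(\|f\|_1+|S|)\le1/2$ throughout $\mathcal R$. All the exponents then have absolute value at most 1. The inequality $1-e^{-s}\ge s-s^2$ and (14) give
$$\mathcal V(S)\ge\rho(u^2+\Gamma)-2\rho^2u^2(\|f\|_1+|S|)-2\rho^2\sum_{j\notin S}\delta_j^2\ge\frac{c_2}\mu-o(1).$$

The restriction $P_{\mathcal R}$ of $P$ to $\mathcal R$ is self-adjoint in $\ell^2(\pi)$ and has nonnegative entries. Its norm is therefore its largest eigenvalue, which we have shown to be at most $1-c/n$.

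*Step 3: the exit time.* For $S\in\mathcal R$, Lemmas 1 and 2 give
$$|\log(\pi(S)/\pi(\emptyset))|\le\tfrac12|1_S^{\mathsf T}J1_S|+C|S|\log L=O(n/\sqrt L).$$
Also, $\log|\mathcal R|=o(n)$. The probability of staying in $\mathcal R$ for $t$ steps is therefore
$$(P_{\mathcal R}^t1)(S)\le(1-c/n)^t\sqrt{\pi(\mathcal R)/\pi(S)}\le e^{-ct/n+o(n)}.$$
Take $t=n^2/4$. $\square$

For a constant $M_0\ge1$, define the set of states that favor one community:
$$\mathcal G=\big\{S:\ \max y_\pm\ge M_0+1,\quad \min y_\pm\le\tfrac14\max y_\pm-1\big\}.$$

**Lemma 9.** *Fix constants $M_0$ and $M$. From every state with $Y\le M$, the chain w.h.p. reaches $\mathcal G$ within $n^2/3$ steps.*

**Proof.** We may assume that $M\ge z/2+1$. Put $M'=\max\{M_0+1,4M+8\}$, and let $\tau$ be the first time at which $\max y_\pm\ge M'$. Before $\tau$, Lemma 6(3) applies with error $o(1)$.

The drift of a minimum is at most the drift of a term that attains it. Hence
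$$\mathcal D\min y_\pm\le z/2-\min y_\pm+o(1).$$
By Lemma 5(1), w.h.p. $\min y_\pm<M+1$ up to time $\min\{\tau,n^2\}$. It thus suffices to show that $\tau\le n^2/3$.

The quantity $\zeta$ is a maximum of two linear functions. If $y_+\ge y_-$, then
$$\mathcal D\zeta\ge(\nu-\gamma)\phi_+-(\nu+\gamma)\phi_--\zeta-o(1)\ge-\gamma ze^\zeta-\zeta-o(1).$$
The other case gives the same final bound. Since $\gamma z\le1.6$, this drift is at least $0.4$ when $\zeta\le-1$.

Apply both parts of Lemma 5 to $-\zeta$. Within $nL^2$ steps, either $\tau$ occurs or $\zeta\ge-1$. In the second case, $\zeta$ stays above $-2$ until time $\min\{\tau,n^2\}$. Lemma 8, with $2M'$ in place of $M$, then forces $\tau$ to occur within $n^2/4$ further steps. $\square$

### 6.4. Growth

**Lemma 10.** *Let $M_0$ be a sufficiently large constant. From every state in $\mathcal G$, the chain w.h.p. reaches $\{\operatorname{err}(S)\le0.425n\}$ within $nL^2$ steps.*

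**Proof.** Suppose that $y_+\ge y_-$ initially, and consider
$$\mathcal C=\{S:\ M_0\le y_+\le L/10,\quad y_-\le y_+/4\}.$$
On $\mathcal C$, we have $\mu\Delta-\gamma Y\ge0.7\mu y_+$. We claim that
$$U_+\ge\max\{2y_+,16U_-\}\qquad\text{on }\mathcal C.\tag{17}$$

*Case 1: $Y\le\sqrt{\log L}$.* Lemma 6 gives
$$U_+\ge\frac z2e^{0.6\mu y_+}-o(y_+),\qquad U_-\le\frac z2+o(y_+).$$
Thus (17) holds when $M_0$ is large.

*Case 2: $\sqrt{\log L}<Y\le(\log L)^{3/2}$.* For fixed $S$, let $K$ be the logarithmic moment generating function of $\xi_v-T(Y)$. For $\lambda\in[0,1]$, we have $K''(\lambda)\le CY$ and
$$K(\lambda)=\big[YK_0(\lambda)-\lambda T_0(Y)\big]+\big[x_v\Delta K_1(\lambda)-\lambda\gamma Y\big]+o(1).$$

Let $v\in V_+$. The first bracket is at least $\max\{-\ell,-\lambda T_0(Y)\}$, and the second is at least $0.6\mu y_+\lambda$. By (4), we can choose a constant $s\in(0,1]$ with $T_0(Y)\le\ell/s+0.6\mu y_+$. Considering $\lambda\le s/2$ and $\lambda\ge s/2$ separately, we obtain
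$$\min_{[0,1]}K\ge\min\{-\ell/2,\ -\ell+0.3s\mu y_+\}-o(1).$$
In this case, $\sqrt Y=o(\min\{y_+,\ell\})$. Lemma 4 therefore gives
$$L\,\mathbb E\min\{1,e^{\xi_v-T(Y)}\}\ge e^{c\sqrt{\log L}}.$$

For $v\in V_-$, take $\lambda$ to be a minimizer in $T_0(Y)$. Then $K(\lambda)\le-\ell+o(1)$, so the corresponding quantity is $O(1)$.

Now apply (10). The error in (8) is $o(1)$, and the vertices in $S\cup V_{\rm ir}$ affect the scaled sums by $O(Y)$. We conclude that
$$U_+\ge ce^{c\sqrt{\log L}}-C(\log L)^{5/2},\qquad U_-\le C(\log L)^{5/2}.$$
These bounds imply (17).

*Case 3: $Y>(\log L)^{3/2}$.* For regular $v$, (4) and (8) give
$$\log w_v=x_v\mu\Delta-\gamma Y+(W1_S)_v+o(Y).\tag{18}$$
Since $\|W1_S\|_2^2\le CnY$, only $O(n/Y)=o(n)$ vertices have $|(W1_S)_v|>0.1\mu y_+$. Outside $o(n)$ vertices, we therefore have $w_v\ge1$ on $V_+$ and $w_v=o(1)$ on $V_-$. Thus $U_+\ge L/3$ and $U_-=o(L)$. This completes the proof of (17).

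It follows that, on $\mathcal C$,
$$\mathcal Dy_+\ge U_+/2\ge1,\qquad \mathcal D(y_--y_+/4)\le U_--U_+/8\le-1/8.$$
By Lemma 5, the chain w.h.p. reaches $y_+>L/10$ within $nL^2$ steps, while keeping $y_-\le y_+/4$. A state of $\mathcal G$ with $y_+>L/10$ has both properties already. At such a state,
$$|S\triangle V_+|=\frac n2-\frac nL\Delta\le0.425n.\qquad\square$$

### 6.5. Proof of Theorems 1 and 2

Let $E=S\triangle V_+$ and $r_v(S)=x_v\log w_v(S)$. A chosen correct vertex flips with probability $\min\{1,e^{-r_v}\}$. A chosen incorrect vertex flips with probability $\min\{1,e^{r_v}\}$. These two numbers sum to at least 1, so
$$\mathcal D|E|\le-|E|+\sum_v\min\{1,e^{-r_v}\}.\tag{19}$$

Put $m_v=\beta x_v(Ax)_v$. Since $x^{\mathsf T}(\mathbb EA)1_V=0$, we have
$$|\operatorname{vol}(V_+)-\operatorname{vol}(V_-)|\le n\|A-\mathbb EA\|.$$
Lemmas 1 and 2, together with $T_0(L)=o(L)$, then give $r_v(V_+)=m_v-x_v\gamma L/2+o(L)$ for all $v$. Moreover,
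$$|r_v(S)-r_v(V_+)|\le|(W(1_S-1_{V_+}))_v|+CL|E|/n,$$
and $\|W(1_S-1_{V_+})\|_2^2\le CL|E|$.

Consequently, for each fixed $\epsilon>0$ there is a constant $\eta\in(0,0.1)$ with the following property. If $|E|\le\eta n$, then
$$|r_v(S)-m_v+x_v\gamma L/2|\le\epsilon L/4\quad\text{for all but }O(|E|/L)\text{ vertices}.\tag{20}$$

Let $\Sigma_\pm=\sum_{v\in V_\pm}\min\{1,e^{-m_v}\}$. The logarithmic moment generating function of $-m_v$ is $L(g(\lambda\beta)-1)+O(1)$ on $[0,1]$, and its second derivative is $O(L)$. By Lemma 4,
$$\mathbb E\Sigma_\pm=n^{\tilde g+o(1)}.\tag{21}$$
Note also that $1-\mu/2\le\tilde g\le1$.

**Proof of Theorem 1.** By Lemmas 7, 9 and 10, the chain w.h.p. reaches $\operatorname{err}(S)\le0.425n$ within $n^2/2$ steps. By symmetry, suppose that $|E|\le0.425n$ at this time.

First consider states with $\eta n\le|E|\le0.45n$. They have $\Delta\ge0.05L$ and $\gamma Y\le0.04\mu L$. By (18), all but $o(n)$ vertices satisfy $r_v\ge0.005\mu L$. Hence (19) gives $\mathcal D|E|\le-|E|/2$. By Lemma 5(1), applied to $L|E|/n$, the chain w.h.p. stays in $\{|E|\le0.45n\}$ until time $N$.

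For states with $|E|\le\eta n$, use (19), (20), (21) and Markov's inequality for $\Sigma_\pm$. Combining the two ranges gives
$$\mathcal D|E|\le-|E|/2+n^{\tilde g+\gamma/2+\epsilon/2}\qquad\text{whenever }|E|\le0.45n.$$
Iterate this inequality over the remaining steps, of which there are at least $n^2/2$. We obtain
$$\mathbb E\big[|E_N|;\ \text{the chain stays in this range}\big]\le ne^{-n/4}+2n^{\tilde g+\gamma/2+\epsilon/2}.$$
Markov's inequality proves the theorem. $\square$

**Proof of Theorem 2.** By (9) and (21), w.h.p. $\Sigma_\pm\ge n^{\tilde g-\epsilon/4}$. Put $k=\lceil2n^{\tilde g-\epsilon}\rceil$, so that $n^\epsilon\le k=o(n)$.

Suppose that $\operatorname{err}(S)<k$, and by symmetry that $|E|<k$. Apply (20) to the vertices of $V_+\setminus E$. In the next step, the error increases with probability at least
$$n^{-1-\epsilon/4}(\Sigma_+-2k)\ge4k/n.$$
It decreases with probability at most $k/n$.

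Let $Z_t=2^{-\min\{\operatorname{err}(S_t),k\}}$. If $\operatorname{err}(S_t)<k$, these bounds give $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1-k/n)Z_t$. Otherwise, $Z_{t+1}\le2^{1-k}$. For $N\ge n$, it follows that $\mathbb EZ_N\le e^{-k}+n2^{1-k}$. Thus, on the graphs under consideration,
$$\mathbb P(\operatorname{err}(S_N)\le k/2)\le2^{k/2}\,\mathbb EZ_N\to0.\qquad\square$$

### 6.6. Proof of Theorem 3

Only Lemma 7 used the random start. It therefore suffices to reach $\mathcal G\cup\{Y\le M\}$ within $nL^2$ steps from every state, for some constant $M$.

The hypothesis gives $\beta\le\kappa/\mu\le4\cdot10^{-7}$. By (3), we have $K_0(\lambda)\le\gamma\lambda/2$ for $0\le\lambda\le10^4$.

Fix $S$ with $Y\ge1$ and $y_+\ge y_-$. For $v\in V_-$, put $\xi_v'=\xi_v-\gamma Y/2$. Equation (2) gives
$$\mathbb Ee^{\lambda\xi_v'}\le2\qquad(0\le\lambda\le10^4).$$
For regular $v$, (4) and (8) give $w_v\le e^{\xi_v'-\ell}$.

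The event $\xi_v'>\ell/2$ has probability at most $L^{-4000}$. By (9), it occurs at $|S|/400$ or more vertices of $V_-$ with probability at most $L^{-4|S|}$. Since $\binom n{|S|}\le(eL)^{|S|}$, w.h.p. this happens for no such $S$.

For the remaining vertices, apply (10) to $e^{\xi_v'-\ell/2}1_{\xi_v'\le\ell/2}$. The sum of these variables over $V_-$ has mean at most $ne^{-\ell/2}$. Altogether, uniformly in $S$,
$$\frac Ln\sum_{v\in V_-}\min\{1,w_v\}\le\frac Y{400}+2z+o(Y).$$
The right side is at most $Y/100$ when $Y>M$ and $M$ is large. The argument for (19) then gives
$$\mathcal D\min y_\pm\le-\min y_\pm+Y/100.$$
For large $M$, every state outside $\mathcal G\cup\{Y\le M\}$ has $\min y_\pm\ge Y/50$. Its drift is therefore at most $-1/100$. Lemma 5(2) proves the required bound on the hitting time.

For the stated choices of $\beta$ and $\gamma$, we have $\mu=4$ and $\kappa\le1.6\cdot10^{-6}$. Hence (A) holds and $\gamma\ge10^5\kappa$. Finally, $g(\beta)\le1-\mu/2+\kappa$, so $\tilde g+\gamma/2<-0.9$. $\square$

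### 6.7. Proof of the Corollaries

**Proof of Corollary 1.** Uniformly on bounded intervals,
$$g(s)\to1+\tfrac12\big(a(e^{-s}-1)+b(e^s-1)\big).$$
The limit is convex, has a negative minimum, and has $\beta^*$ as its smaller root. Thus $\lim\tilde g<0$ for $\beta>\beta^*$, and $\lim\tilde g>0$ for $\beta<\beta^*$. Apply Theorems 1 and 2. $\square$

**Proof of Corollary 2.** Put $p'=p(1-q)$, $q'=q(1-p)$ and $G(s)=(1-e^{-s})(p'-q'e^s)$. Then
$$g(s)=1+\frac n{2L}\log(1-G(s)),\qquad \sup_{s\ge0}G(s)=(\sqrt{p'}-\sqrt{q'})^2=1-e^{-I}.$$
Choose a constant $\epsilon>0$ with $nI/(2L)\ge1+2\epsilon$ for large $n$. Let $\beta$ be the smallest positive solution of $g(\beta)=-\epsilon$, and let $\gamma=\min\{\epsilon,2/25\}$. Then $\tilde g=-\epsilon<-\gamma/2$, and it remains to verify (A).

The inequality $g(\beta)\ge1-\mu/2$ gives $\mu\ge2$, so $\gamma\le\mu/25$. Since $\beta$ lies in the range where $G$ increases, we have $e^{-\beta}\ge\sqrt{q'/p'}$. Therefore
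$$p'-q'e^\beta\ge\sqrt{p'}\big(\sqrt{p'}-\sqrt{q'}\big)\ge\max\{\sup G,\ (p-q)/2\}.$$
We also have $G(\beta)=(2+2\epsilon+o(1))L/n$.

The first term in the maximum gives
$$1-e^{-\beta}\le\frac{1+\epsilon}{1+2\epsilon}+o(1),$$
so $\beta=O(1)$. The second term then gives $\mu=O(1)$. Finally,
$$1-e^{-\beta}\le1-\frac{q'}{p'}=\frac{p-q}{p(1-q)}.$$
Since $q$ is bounded away from 1, this gives $\kappa=\mu\beta p/(p-q)=O(1)$. Theorem 1 applies. $\square$
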